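# Deciding Safety Around One Convex Obstacle Is NP-Hard for Input-Constrained Integrators of Relative Degree Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds how far control barrier functions for high-relative-degree constraints can be improved under input constraints. The system is a chain of $r\ge3$ integrators with input in a unit $p$-norm ball, and the only state constraint is to avoid one stationary convex polytope. In three dimensions, we show that it is NP-hard to decide whether a given state can be kept safe. For some polytopes with $O(n)$ facets, describing the maximal safe set takes at least $2^n$ convex pieces, or polynomial inequalities of total degree at least $2^n-1$. These results extend to approximations that give up a sufficiently small, exponentially small, fraction of the control authority. Two further bounds hold however much authority is given up: a polytope in three dimensions with at most $3N+2$ facets can force $N-1$ input reversals, and the decision problem stays NP-hard when the dimension is part of the input. We end with consequences for jerk-limited spacecraft avoiding spherical and polyhedral targets.

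## I. Introduction

Control Barrier Functions (CBFs) certify that a system can be kept inside a safe set. With bounded inputs and a constraint of high relative degree, some safe states lead unavoidably to a violation. The best that a CBF can certify is then the *viability kernel*, the set of states from which some admissible input is safe forever.

Breeden and Panagou [1] give two constructions for every relative degree $r$. The first extends [2], [3] and evaluates the constraint along a chosen evading maneuver. The second extends [4] and maximizes a polynomial of degree $r$. For an integrator chain avoiding a half-space, the second construction recovers the kernel exactly. Later methods enlarge the certified set by optimizing a separating hyperplane [5] or by combining several maneuvers [6], [7]. It is natural to ask whether such refinements can recover the kernel for a convex obstacle at every relative degree.

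Known lower bounds do not answer this question. The hardness results for verifying barriers and invariant sets in [8], [9] let the state dimension grow. Those for motion planning in fixed dimension [10], [11] use many obstacles or nonconvex ones. For a particle on a line with bounded acceleration, related planning problems have polynomial-time algorithms even among moving obstacles [12], [13].

This paper shows that one convex obstacle is already hard for chains of $r\ge3$ integrators with norm-bounded inputs. We prove three results.

1. In $\mathbb R^3$, evading maneuvers with a bounded number of switches lose an unbounded factor in control authority (Theorem 1).
2. When the dimension is part of the input, the kernel is NP-hard to approximate within any fixed factor in authority (Theorem 2).
3. In $\mathbb R^3$, a line through the kernel can encode an arbitrary subset-sum instance (Theorem 3).

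The third result is the main one. It makes membership in the kernel NP-hard for a fixed linear system, with nine states when $r=3$. It also gives unconditional exponential bounds on the size of polynomial barrier descriptions, and it holds when the obstacle is known in advance. It applies to the exact kernel and to exponentially accurate approximations.

The proofs borrow three ideas. Encoding many choices in nearly identical paths goes back to Canny and Reif [10]. Placing points on a parabola to make them convex is the lifting map of computational geometry [14]. Fixing the weights of a subset-sum problem in advance is due to Lobstein [15]. The new steps are a simulation of time-varying obstacles by one stationary convex obstacle, and an encoding of subset sums in the switching times of one scalar input.

## II. Preliminaries

### A. Notation

Let $\operatorname{int}K$ be the interior of $K$, and let $\operatorname{dist}$ be distance in the $\infty$-norm. Rational data are written in binary, and polytopes are given by linear inequalities. For a fixed integer $r\ge3$, let
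$$\pi_s(t)=\max\{t-s,0\}^{r-1},\qquad \beta(t)=\frac1{(r-1)!}\sum_{i=0}^r(-1)^i\binom ri\pi_i(t).$$
The function $\beta$ is the cardinal B-spline. We use the following standard facts [16]. It is symmetric and unimodal, is supported on $[0,r]$, is positive on $(0,r)$, and is at most $1$. It satisfies $\sum_{i\in\mathbb Z}i\,\beta(t-i+r/2)=t$. Finally, $\int\beta\,y^{(r)}$ is the $r$th forward difference of $y$ at $0$.

### B. Model and Problem Formulation

Consider the system
$$q^{(r)}(t)=u(t),\qquad q\in\mathbb R^d,\tag{1}$$
with state $x=(q,\dot q,\dots,q^{(r-1)})$ and measurable input $u(t)\in U$. The following assumption is in force throughout.

**Assumption 1.** The integer $r\ge3$ is fixed. The set $U$ is compact and convex, and $\{\|u\|_1\le1\}\subseteq U\subseteq\{\|u\|_\infty\le1\}$.

This covers every unit $p$-norm ball, including the thruster box of [1] after scaling. Given a compact convex obstacle $K$, an input is *safe from* $x$ if $q(t)\notin\operatorname{int}K$ for all $t\ge0$. For $\gamma\in(0,1]$, let $V_\gamma$ be the set of states with a safe input valued in $\gamma U$. The viability kernel is $V_1$.

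**Definition 1.** A set $Z$ of states is *$\gamma$-complete* if $V_\gamma\subseteq Z\subseteq V_1$.

Every set that can be rendered forward invariant outside the obstacle satisfies the second inclusion. The first says that the certificate wastes at most a factor $1/\gamma$ in control authority.

For a constraint $h\le0$, the two barriers of [1] are
$$H(x)=\sup_{t\ge0}\psi_h(t;x,u^*),\qquad H'(x)=\max_{t\ge0}\Big[\sum_{i<r}\frac{h^{(i)}(x)}{i!}t^i-\frac{a_{\max}}{r!}t^r\Big].\tag{2}$$
Here $\psi_h$ is the value of $h$ along an evading maneuver $u^*$. The constant $a_{\max}>0$ is such that $h^{(r)}=-a_{\max}$ can be achieved wherever $h\le0$.

**Problem 1.** Determine how complex the maneuvers, the description and the membership test of a $\gamma$-complete set must be.

We will use one classical result.

**Lemma 1** (Schoenberg and Whitney [17]). *Let $a_1<\dots<a_m$ and $s_1<\dots<s_m$. Then $\det[\pi_{s_k}(a_j)]_{j,k}\ge0$. The determinant is positive if and only if $s_k<a_k$ for all $k$ and $a_{k-r}<s_k$ for all $k>r$.*

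## III. Methodologies

### A. General Case

We first treat arbitrary $\gamma$. Write $q=(q_1,q_2,z)$ with $z\in\mathbb R^{d-2}$. Since $r\ge3$, the parabola $(q_1,q_2)=(Lt,Lt^2)$ is an unforced motion. When $L$ is large, the input hardly affects its shape, so it serves as a clock. Different readings of this clock lie in convex position, which lets one convex obstacle present a different cross-section at each reading.

Let $x(\zeta)$ be the state in which $(q_1,q_2)$ has the initial derivatives of this parabola and $(z,\dots,z^{(r-1)})=\zeta$. A *gate* is a pair $(t_i,J_i)$ consisting of a time $t_i>0$ and a closed box $J_i=\prod_k[\alpha_{ik},\alpha'_{ik}]\subset\mathbb R^{d-2}$. Several gates may share a time.

**Lemma 2.** *Given $d\ge3$, $N\ge2$ rational gates and a rational $\varepsilon\in(0,1]$, one can compute in polynomial time a number $L$ and a convex polytope $K\subset\mathbb R^d$ with at most $(2d-3)N+2$ facets such that the following hold from every $x(\zeta)$ with $\|\zeta\|_\infty\le1$.*

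*(i) If an input in $\gamma U$ with $u_1=u_2=0$ gives $\operatorname{dist}(z(t_i),J_i)\ge\varepsilon$ for all $i$, then $x(\zeta)\in V_\gamma$.*

*(ii) Every safe input in $U$ gives $z(t_i)\notin J_i$ for all $i$.*

*Proof.* Take an integer $T\ge1+\max_i t_i$ and let $D=(r+1)T^r$. On $[0,T]$, under any input in $U$, the number $D$ bounds $\|z\|_\infty$, $\|\dot z\|_\infty$, $|q_1-Lt|$ and $|q_2-Lt^2|$.

Choose distinct rationals $s_i\in[t_i,t_i+\varepsilon/(8D)]$, and relabel so that $s_1<\dots<s_N$. Let $\Delta$ be their smallest gap. Let $E\ge D$ bound the absolute values of all box endpoints. Set
$$\Omega=\frac{2E+1}{\Delta^2},\qquad \rho=\min\Big\{\frac{\varepsilon}{16\Omega},\Big(\frac{\varepsilon}{8D}\Big)^2\Big\},\qquad L=\frac{2D(1+2T)}{\rho}.$$
Define the affine functions $\phi_{ij}(q)=q_2/L-(s_i+s_j)q_1/L+s_is_j$. For $t\in[0,T]$,
$$|\phi_{ij}(q(t))-(t-s_i)(t-s_j)|\le\rho/2,\tag{3}$$
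and the left side is zero if $u_1=u_2=0$. Let $K$ be given by
$$-1\le q_1/L\le T,\qquad \phi_{1N}\le\rho,\qquad \phi_{i,i+1}\ge-\rho\quad(i<N),\tag{4}$$
$$\alpha_{ik}-\tfrac\varepsilon2-\Omega(\phi_{ii}+\rho)\le z_k\le\alpha'_{ik}+\tfrac\varepsilon2+\Omega(\phi_{ii}+\rho)\quad(\text{all }i,k).\tag{5}$$
These $(2d-3)N+2$ inequalities define a bounded set, and their coefficients have polynomial bit length.

For (i), set the input to zero after the last gate, and suppose that $q(t)\in K$ for some $t\ge0$. By (4), $t\le T$, and
$$(t-s_1)(t-s_N)\le\rho,\qquad (t-s_i)(s_{i+1}-t)\le\rho\quad(i<N).$$
Hence $|t-s_i|\le\sqrt\rho$ for some $i$. For that $i$, (5) gives $\operatorname{dist}(z(t),J_i)\le\varepsilon/2+2\Omega\rho\le5\varepsilon/8$. Also $\|z(t)-z(t_i)\|_\infty\le D\sqrt\rho+\varepsilon/8\le\varepsilon/4$. Thus $\operatorname{dist}(z(t_i),J_i)<\varepsilon$, a contradiction.

For (ii), suppose that $z(t_i)\in J_i$, and consider the point $q(s_i)$. We have $|q_1/L-s_i|\le\rho/2$, $(s_i-s_1)(s_i-s_N)\le0$, and $(s_i-s_j)(s_i-s_{j+1})\ge0$ for all $j<N$. By (3), the inequalities (4) therefore hold with slack at least $\rho/2$.

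For $j\ne i$, (3) gives $\Omega(\phi_{jj}+\rho)\ge2E+1$, so (5) holds for gate $j$ with slack at least $1$. For gate $i$, we have $\phi_{ii}+\rho\ge0$ and $\operatorname{dist}(z(s_i),J_i)\le\varepsilon/8$, so the slack is at least $3\varepsilon/8$. Hence $q(s_i)\in\operatorname{int}K$, and the input is not safe. ∎

**Remark 1.** The corners of $K$ play no role. Write (4)–(5) as $\ell_j(q)\le0$ for $j=1,\dots,F$, and let $h=-\log\sum_j\exp(2F\ell_j/\rho)$. Then $h$ is smooth and concave, and $\{h\ge0\}\subset K$. Also, $h>0$ wherever all slacks are at least $\rho/2$. So (i) and (ii), and with them all three theorems below, also hold for the smooth constraint $h\le0$, which has relative degree $r$ in the sense of [1].

The first application concerns the maneuver $u^*$ in (2).

**Theorem 1.** *Let $d=3$. For every $N\ge2$ and $\gamma\in(0,1]$, there are a convex polytope with at most $3N+2$ facets and a state $x\in V_\gamma$ such that, for every input in $U$ that is safe from $x$, the integrals of $u_3$ over some $N$ consecutive intervals strictly alternate in sign.*

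*Proof.* Let $\chi(t)=c\,t^r(1-t)^r$, where the rational $c>0$ is so small that $|\chi^{(r)}|\le\gamma$ on $[0,1]$ and $\varepsilon:=\chi(1/2)\le1$. The function equal to $(-1)^j\chi(t-j+1)$ on $[j-1,j]$, for $j=1,\dots,N$, is a trajectory of $z$ from $\zeta=0$ with $|u_3|\le\gamma$.

Apply Lemma 2 with $t_j=j-\frac12$ and $J_j=(-1)^j[-N^r,0]$. Part (i) gives $x(0)\in V_\gamma$. Every input in $U$ has $|z(t_j)|\le N^r$, so by (ii) every safe one has $(-1)^jz(t_j)>0$.

Since $z(0)=0$, the mean value theorem gives $N$ increasing positive times at which $\dot z$ has these same signs. Repeating the argument gives $0=\tau_0<\tau_1<\dots<\tau_N$ with $(-1)^jz^{(r-1)}(\tau_j)>0$ for $j\ge1$. Since $z^{(r-1)}(0)=0$, it follows that $(-1)^j\int_{\tau_{j-1}}^{\tau_j}u_3>0$. ∎

Consequently, a library of piecewise constant maneuvers with fewer than $N$ pieces each is not $\gamma$-complete for this obstacle. This holds even if the library is infinite and is designed with the obstacle in hand. In higher dimensions, Lemma 2 also limits arbitrary algorithms.

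**Theorem 2.** *Let $d$ be part of the input. For each fixed rational $\gamma\in(0,1]$, and also for $\gamma=2^{-d}$, it is NP-hard to distinguish $x\in V_\gamma$ from $x\notin V_1$, given a convex polytope $K\subset\mathbb R^d$ and a rational state $x$.*

*Proof.* Take a 3-SAT formula with $n$ variables and at least two clauses, none containing a variable together with its negation. Let $d=n+2$, and associate $z_k$ with variable $k$ and $-z_k$ with its negation. Each clause gives a gate at time $1$, whose box is the part of $[-1,1]^n$ where all literals of the clause are nonpositive. Apply Lemma 2 with $\varepsilon=\gamma/(n\,r!)$ and $\zeta=0$.

If $\sigma\in\{\pm1\}^n$ satisfies the formula, the input $(0,0,\gamma\sigma/n)\in\gamma U$ gives $z(1)=\varepsilon\sigma$. By (i), $x(0)\in V_\gamma$. Conversely, every input in $U$ gives $z(1)\in[-1,1]^n$. If the input is safe, then by (ii) each clause has a positive literal at $z(1)$, so the formula is satisfiable. ∎

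### B. Special Case of Nearly Full Control Authority

We now return to $d=3$, where $z$ is a scalar and cannot hold one bit per coordinate. Instead, we keep its input nearly saturated. The trajectory will pass just above or just below a nominal trajectory in each of $n$ time blocks, and saturation will prevent it from erasing the effect of these choices.

Finitely many gates must stop the trajectory from changing sides within a block. The next lemma provides the estimate needed for this.

**Lemma 3.** *There is a constant $C$, depending only on $r$, with the following property. Suppose that $y^{(r-1)}$ is absolutely continuous on $[-1,1]$, that $t\,y^{(r)}(t)\ge0$ almost everywhere, and that $|y|\le1$ at the multiples of $1/(8r)$ in $[-1,1]$. Then $|\dot y|\le C$ on $[-\frac12,\frac12]$.*

*Proof.* Let $a=1/(4r)$ and $B_i(t)=\beta(t/a-i+r/2)$, which is supported on $|t-ia|\le\frac18$. Put $\varphi=\sum_{|ia|\le7/8}ia\,B_i$. Then $\varphi$ is supported in $[-1,1]$, satisfies $t\varphi(t)\ge0$, and equals $t$ on $[-\frac34,\frac34]$.

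Each integral $\int B_i\,y^{(r)}$ is $a^{1-r}$ times an $r$th difference of $y$ at multiples of $1/(8r)$. Therefore
$$\int_{-3/4}^{3/4}|s|\,|y^{(r)}(s)|\,ds\le\int_{-1}^1\varphi\,y^{(r)}\le C_1,\tag{6}$$
where $C_1$ depends only on $r$. Taylor's formula at $-\frac34$ gives $y=Q+\xi\pi_0+R$ on $[-\frac34,\frac34]$. Here $Q$ is a polynomial of degree less than $r$, $\xi$ is a constant, and
$$R(t)=\frac1{(r-1)!}\int_{-3/4}^{3/4}\big(\pi_s(t)-\pi_0(t)\big)\,y^{(r)}(s)\,ds.$$
Because $r\ge3$, both $\pi_s(t)$ and $\dot\pi_s(t)$ are uniformly Lipschitz in $s$ on this range. By (6), $|R|$ and $|\dot R|$ are bounded by a constant $C_2$ depending only on $r$.

On each of $[-\frac34,0]$ and $[0,\frac34]$, the function $y-R$ is a polynomial of degree less than $r$. It is bounded by $1+C_2$ at $r$ fixed points, so Lagrange interpolation bounds its derivative. ∎

Call $\theta$ a *signed sum* of $w=(w_1,\dots,w_n)$ if $\theta=\sigma\cdot w$ for some $\sigma\in\{\pm1\}^n$. The main result is as follows.

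**Theorem 3.** *Let $d=3$. Given positive integers $w_1,\dots,w_n$ with sum $W$, one can compute in polynomial time a convex polytope with $O(n)$ facets, rational vectors $x_0,x_1\in\mathbb R^{3r}$ and a rational $\gamma\in(0,1)$ such that, for every integer $\theta$ with $|\theta|\le W$:*

*(a) if $\theta$ is a signed sum of $w$, then $x_0+\theta x_1\in V_\gamma$;*

*(b) otherwise, $x_0+\theta x_1\notin V_1$.*

*Proof.* Let $M=rn+1$ and $T=M+3$. The nominal scalar input is
$$v_0(t)=1+2\sum_{k=1}^M(-1)^k\mathbf 1_{\{t>k\}},$$
which alternates between $1$ and $-1$ and switches at $1,\dots,M$. Let $z_0$ be its trajectory from the zero state. For any other trajectory, write $y=z-z_0$. If $|u_3|\le1$, then
$$v_0\,y^{(r)}\le0\quad\text{almost everywhere.}\tag{7}$$
Let $p_j=j+\frac12$ for $j=1,\dots,M+2$. For a function $g$, write $g(p)=(g(p_j))_j\in\mathbb R^{M+2}$.

*Step 1: two linear inequalities.* Let $A$ be the $(M+2)\times M$ matrix with columns $\pi_1(p),\dots,\pi_M(p)$. Among any $M$ of the points $p_j$, the $k$th smallest, $a_k$, lies in $[k+\frac12,k+\frac52]$. Thus $k<a_k$, and for $k>r$ we have $a_{k-r}\le k-r+\frac52<k$ because $r\ge3$. By Lemma 1, every $M\times M$ minor of $A$ is positive.

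The square matrix $\hat A$ with columns $\pi_{-1}(p),\pi_0(p),\dots,\pi_M(p)$ is also invertible by Lemma 1, since $k-r+\frac12<k-2<k+\frac12$.

Prepend the column $\pi_t(p)$ to $A$. Let $\lambda^1(t)$ be the determinant after deleting the last row, and let $\lambda^2(t)$ be the determinant after deleting the first row. Expanding along the new column gives
$$\lambda^i(t)=c^i\cdot\pi_t(p)$$
for rational vectors $c^1,c^2$. Since $\lambda^i(k)=0$ for $k=1,\dots,M$, both vectors annihilate the columns of $A$. They are independent, because $c^1_1\ne0=c^2_1$ and $c^2\ne0$. Hence
$$\operatorname{range}A=\{Y:\ c^1\cdot Y=c^2\cdot Y=0\}.\tag{8}$$
No nontrivial combination of $c^1$ and $c^2$ vanishes in two coordinates, since the other $M$ rows of $A$ would then be dependent.

If exactly $k$ of the switching times lie below $t$, then $k$ transpositions put the columns in increasing order. Lemma 1 therefore gives $v_0\lambda^i\ge0$ almost everywhere. Let $P_y$ be the Taylor polynomial of $y$ at $0$ of degree $r-1$. Taylor's formula and (7) yield
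$$c^i\cdot y(p)-c^i\cdot P_y(p)=\frac1{(r-1)!}\int_0^T\lambda^i\,y^{(r)}\le0,\qquad i=1,2.\tag{9}$$

*Step 2: target functions.* For $\ell=1,\dots,n$, let $k_\ell=r(\ell-1)+1$ and $\beta_\ell(t)=\beta(t-k_\ell)$. The supports $[k_\ell,k_\ell+r]$, called blocks, have disjoint interiors and cover $[1,M]$. Each $\beta_\ell$ is a combination of $\pi_1,\dots,\pi_M$. Put $f=\sum_\ell\beta_\ell$ and $b=\beta(\frac12)>0$. Then $0\le f\le1$, and
$$f\ge b\quad\text{on}\quad I_\ell=[k_\ell+\tfrac12,\ k_\ell+r-\tfrac12].$$
The interval $I_\ell$ contains all points $p_j$ of block $\ell$.

By Step 1, there is a vector $e_\ell$, supported on the coordinates $k_\ell$ and $k_\ell+1$, with $c^1\cdot e_\ell=1$ and $c^2\cdot e_\ell=-1$. Since $\hat A$ is invertible, there is a unique $g_\ell=\sum_{k=-1}^M\eta_{\ell k}\pi_k$ with $g_\ell(p)=e_\ell$.

By (8), $e_\ell-e_{\ell'}\in\operatorname{range}A$, so $\eta_{\ell,-1}$ and $\eta_{\ell,0}$ do not depend on $\ell$. For $t\ge0$, the corresponding two terms of $g_\ell$ form a polynomial $P$ of degree less than $r$, and
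$$c^1\cdot P(p)=1,\qquad c^2\cdot P(p)=-1.\tag{10}$$
Let $G=\sum_\ell w_\ell\sum_k|\eta_{\ell k}|$ and $\kappa=b/(8G(T+1)^{r-1})$. For $\sigma\in\{\pm1\}^n$ and $t\ge0$, define
$$g^\sigma=\sum_\ell\sigma_\ell(\beta_\ell+\kappa w_\ell g_\ell)=\kappa(\sigma\cdot w)P+\sum_{k=1}^M\xi_k\pi_k.\tag{11}$$
The coefficients $\xi_k$ depend on $\sigma$ and satisfy $\sum_k|\xi_k|\le\Xi:=2^rn+1$. By the choice of $\kappa$,
$$\big|\,|g^\sigma|-f\,\big|\le b/8\quad\text{on }[0,T].\tag{12}$$
If $p_j\in I_\ell$, then $g^\sigma(p_j)=\sigma_\ell Y_j$, where $Y_j=f(p_j)+\kappa w_\ell(e_\ell)_j\ge7b/8$. For the other three points, $g^\sigma(p_j)=0$, and we set $Y_j=0$. In particular, $|g^\sigma(p_j)|=Y_j$ for every $\sigma$.

*Step 3: the gates.* Set
$$\tau=\min\Big\{\frac b2,\frac{\kappa}{2\|c^1\|_1},\frac{\kappa}{2\|c^2\|_1}\Big\},\qquad \delta=\frac{\tau}{4(r!\,\Xi)^2T^r},\qquad \varepsilon=\frac{\delta\tau}4,\qquad \gamma=1-\frac{\varepsilon}{T^r}.$$
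Let $\zeta_1$ list the derivatives of $\delta\kappa P$ at $0$ of orders $0,\dots,r-1$. For $|\theta|\le W$, we have $\|\theta\zeta_1\|_\infty\le\delta\kappa G(r-1)!\le1$. Trajectories start from $\theta\zeta_1$, so $P_y=\theta\delta\kappa P$.

Fix a multiple $m$ of $8r$ with $m>2C/b$, where $C$ is from Lemma 3. Consider the conditions
$$\big|\,|y(t)|/\delta-f(t)\,\big|<b/2,\qquad t=\tfrac1m,\tfrac2m,\dots,T,\tag{13}$$
$$\big|\,|y(p_j)|/\delta-Y_j\,\big|<\tau,\qquad j=1,\dots,M+2.\tag{14}$$
Every input in $U$ keeps $|z|\le(r+1)T^r$ on $[0,T]$. Within this range, the values of $z$ that violate any one condition form at most three closed intervals with rational endpoints. Take these intervals as gates. There are $O(n)$ of them, since $m$ depends only on $r$.

Apply Lemma 2 to these gates and $\varepsilon$, and define $x_0,x_1$ by $x_0+\theta x_1=x(\theta\zeta_1)$. All quantities come from rational linear algebra of size $O(n)$ and polynomially many further arithmetic operations on numbers of polynomial length. The construction thus takes polynomial time.

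*Step 4: proof of (b).* Suppose that an input in $U$ is safe from $x_0+\theta x_1$. By Lemma 2(ii), (13) and (14) hold. Hence $|y|\le2\delta$ at all multiples of $1/m$ in $(0,T]$, and $|y(0)|\le\delta\kappa G\le\delta$.

By (7), Lemma 3 applies to $(-1)^{k+1}y(k+\cdot)/(2\delta)$ for each $k=1,\dots,M$. So $|\dot y|\le2C\delta$ on $[\frac12,M+\frac12]$. Values of $y$ at consecutive grid points of $I_\ell$ therefore differ by less than $\delta b$. By (13), these values exceed $\delta b/2$ in absolute value, so they share one sign $\sigma_\ell$.

For the resulting vector $\sigma$, (14) gives $\|y(p)-\delta g^\sigma(p)\|_\infty<\delta\tau$. By (8), (10) and (11), $c^1\cdot g^\sigma(p)=\kappa\,\sigma\cdot w=-c^2\cdot g^\sigma(p)$. Substituting in (9) and dividing by $\delta\kappa$ gives
$$\sigma\cdot w-\theta\le\tfrac12,\qquad \theta-\sigma\cdot w\le\tfrac12.$$
Both $\theta$ and $\sigma\cdot w$ are integers, so they are equal.

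*Step 5: proof of (a).* Suppose that $\theta=\sigma\cdot w$. Move the $k$th switch of $v_0$ to $k+\nu_k$, where
$$\nu_k=(-1)^{k+1}(r-1)!\,\delta\xi_k/2.$$
Since $\sum_k|\nu_k|\le r!\,\delta\Xi/2<\frac12$, the switches keep their order, and the new input $v$ takes values $\pm1$. Under $v$,
$$y(t)=\theta\delta\kappa P(t)+\frac2{r!}\sum_{k=1}^M(-1)^k\big[\max\{t-k-\nu_k,0\}^r-\max\{t-k,0\}^r\big].$$
Expand each bracket to first order in $\nu_k$. By (11), the resulting expression is exactly $\delta g^\sigma(t)$. On $[0,T]$, the remainder is at most $T^r\sum_k\nu_k^2\le\delta\tau/16$.

Replacing $v$ by $\gamma v$ changes $y$ by at most $(1-\gamma)T^r=\delta\tau/4$. Under the input $(0,0,\gamma v)\in\gamma U$, we thus have $|y/\delta-g^\sigma|\le\tau/2$ on $[0,T]$. By (12) and $\tau\le b/2$, conditions (13) and (14) hold with slack at least $\tau/4$. So $z$ passes every gate at distance at least $\varepsilon$, and Lemma 2(i) gives $x_0+\theta x_1\in V_\gamma$. ∎

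Deciding whether $0$ is a signed sum is the NP-complete Partition problem [18]. Membership in the viability kernel is therefore NP-hard for each fixed $r\ge3$ and each fixed $U\subset\mathbb R^3$ satisfying Assumption 1. Unless $\mathrm P=\mathrm{NP}$, no barrier whose sign can be evaluated in time polynomial in the obstacle and state data recovers the kernel for all convex polytopes. This holds for every choice of $u^*$ in (2), and for every other construction.

**Remark 2.** The large clock speed $L$ can be removed by scaling. Replacing $q(t)$ by $a^rq(t/a)$ preserves the input bound and multiplies $q^{(i)}$ by $a^{r-i}$. The obstacle and the initial states can thus be placed in the unit ball. The fine geometry of the obstacle remains, and in Theorem 3 the gap $1-\gamma$ is exponentially small.

## IV. Case Study for Spacecraft Application

This section revisits the two targets of [1], with $d=3$, no gravity and bounded jerk ($r=3$). Both cases are treated analytically, and the lemma and corollaries hold for every $r\ge3$.

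### A. Case 1: Spherical Target

For a double integrator, [1] applies $H'$ to the distance from a sphere. At higher relative degree, no position constraint lets $H'$ exploit the curvature of an obstacle.

**Lemma 4.** *Let $h$ be an $r$-times continuously differentiable function of $q$ alone, with $h>0$ on $\operatorname{int}K$, for which some $a_{\max}>0$ exists. If $H'(x)\le0$, then a constant input in $U$ keeps $q$ in a closed half-space disjoint from $\operatorname{int}K$.*

*Proof.* The chain rule gives
$$h^{(r)}=\nabla h\cdot u+r\,\dot q^{\mathsf T}(\nabla^2h)\,q^{(r-1)}+\text{terms in }q,\dots,q^{(r-2)}.$$
Since $r\ge3$, the vectors $\dot q$ and $q^{(r-1)}$ can be chosen independently and are unbounded. The existence of $a_{\max}$ therefore forces $\nabla^2h=0$ on $\{h\le0\}$. Taking all derivatives of $q$ to be zero shows that $\nabla h\ne0$ there.

On each component $O$ of $\{h<0\}$, the function $h$ thus equals a nonconstant affine function $\ell$. Since $\ell=h=0$ on the boundary of $O$, we have $O=\{\ell<0\}$.

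If $H'(x)\le0$, then $h(q)\le0$, and $q$ lies in the closure of such a component because $\nabla h(q)\ne0$. The derivatives of $h$ and $\ell$ agree there. Choose a constant $u\in U$ with $\nabla\ell\cdot u=-a_{\max}$. Then $\ell(q(t))$ is the polynomial in (2), so it stays nonpositive. ∎

Let $K$ be the Euclidean ball of radius $R$ about the origin, and choose $t_0>0$ with $3t_0^3\le R$. For $r=3$, consider the unforced motion
$$q(t)=R\,(4s,\ 2-4s^2,\ 0),\qquad s=t/t_0-1.$$
It satisfies $\|q\|_2^2=R^2(4+16s^4)$, so its initial state lies in $V_\gamma$ for every $\gamma$. However, $\frac14[q(0)+2q(t_0)+q(2t_0)]=0$. An input in $U$ moves this average by at most $\sqrt3(2t_0)^3/6<R$. Thus no trajectory from this state stays in a half-space disjoint from $\operatorname{int}K$.

By Lemma 4, the union of the sets $\{H'\le0\}$ over all such position constraints is not $\gamma$-complete for any $\gamma$. This particular state is certified by $H$ with $u^*=0$. Theorem 1 shows that adding maneuvers with boundedly many switches cannot repair all convex targets.

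### B. Case 2: Asteroid Target

Now suppose that the target has a convex polyhedral shape model and is known long before flight. Unlimited offline computation is then available, and only the size of the stored barrier matters.

**Corollary 1.** *For every $n$, there are a convex polytope in $\mathbb R^3$ with $O(n)$ facets and a number $\gamma<1$ such that every $\gamma$-complete set $Z$, including $V_1$, has these properties:*

*(a) $Z$ is not a union of fewer than $2^n$ convex sets;*

*(b) in any description of $Z$ as a Boolean combination of polynomial inequalities, the degrees sum to at least $2^n-1$.*

*Proof.* Take $w_\ell=2^{\ell-1}$ in Theorem 3. For integers $|\theta|\le2^n-1$, the state $x_0+\theta x_1$ lies in $Z$ exactly when $\theta$ is odd. A convex subset of $Z$ contains at most one of these $2^n$ states, which proves (a).

For (b), restrict the polynomials to this line and discard those that vanish identically. Membership changes across each of the $2^{n+1}-2$ closed unit intervals between consecutive integers, so each interval contains a root. A root lies in at most two such intervals. ∎

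Part (a) applies to unions of the sets $\{H'\le0\}$ for affine $h$, which are convex. Part (b) applies to polynomial barriers and to their minima and maxima. Other representations are covered under a standard complexity assumption.

**Corollary 2.** *There is a sequence of convex polytopes $K_n\subset\mathbb R^3$ and rationals $\gamma_n<1$, computable in time polynomial in $n$, with the following property. Let $Z_n$ be any $\gamma_n$-complete sets for $K_n$. Unless $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$, no Boolean circuits of size polynomial in $n$ and the length of $x$ decide whether $x\in Z_n$.*

*Proof.* We reduce from Exact Cover by 3-Sets [18], using weights that depend only on $n\ge3$. List the three-element subsets of $\{1,\dots,n\}$ as $F_1,\dots,F_k$, and let $B=k+2$. Use the $2k$ weights
$$B^{n+j}\qquad\text{and}\qquad B^{n+j}+\sum_{i\in F_j}B^i,\qquad j=1,\dots,k,$$
with total $W$. Let $K_n$ and $\gamma_n$ be given by Theorem 3.

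For a family $\mathcal F$ of triples, put $s=\sum_{i=1}^nB^i+\sum_{F_j\in\mathcal F}B^{n+j}$, so that $0\le s\le W$. Sums of distinct weights have no carries in base $B$. A subset with sum $s$ therefore uses exactly one weight for each $F_j\in\mathcal F$ and no others, and its weights of the second kind cover each element once. Conversely, every exact cover in $\mathcal F$ gives such a subset.

Thus $\mathcal F$ contains an exact cover if and only if $2s-W$ is a signed sum. By Theorem 3, this holds if and only if $x_0+(2s-W)x_1\in Z_n$. ∎

Corollary 2 covers any barrier that can be stored in polynomially many bits and evaluated in polynomial time. Examples include ReLU networks of polynomial size and precision, however long they are trained.

## V. Conclusions

For integrator chains of order $r\ge3$ with norm-bounded inputs, the polynomial barrier of [1] is exact for a half-space. For a single convex polytope in three dimensions, maneuvers with boundedly many switches lose an unbounded factor in authority, and no barrier computable in polynomial time is always exact unless $\mathrm P=\mathrm{NP}$.

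The three-dimensional hardness result needs exponentially fine accuracy, while hardness at a fixed loss of authority needs growing dimension. Neither rules out grid-based approximation in fixed dimension, as developed for acceleration bounds in [19]. The complexity at fixed $\gamma<1$ in fixed dimension, and the planar case $d=2$, are left open.
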